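# The Sharp Nonnegative Restricted Property for the Linear Program Relaxation of Sparse Nonnegative Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse nonnegative recovery asks for the sparsest nonnegative solution of an underdetermined linear system. Qin, Xiu, Kong, and Li proved that its $l_1$ relaxation recovers every nonnegative $k$-sparse vector if the nonnegative restricted isometry and orthogonality constants satisfy $\delta_{2k}^++(\sqrt2+1)\theta_{k,2k}^+<1$. We determine, up to its boundary, the whole region of upper bounds on $(\delta_{2k}^+,\theta_{k,2k}^+)$ that guarantee recovery for every $k$. In particular, $\delta_{2k}^+\le0.2897$ is sufficient by itself, whereas $\delta_{2k}^+\le0.2904$ is not when $k$ is large. We also prove that $\delta_k^++C_2\theta_{k,2k}^+<1$ is sufficient, where $C_2\approx1.371$ is the smallest coefficient valid for all $k$.

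## 1. Introduction

A compressive sensing microarray estimates the concentrations of $n$ biological targets from $m<n$ spots, each of which responds to several targets [1]. Concentrations cannot be negative, and a sample usually contains few of the targets. With a measurement matrix $A\in\mathbb R^{m\times n}$ and data $y\in\mathbb R^m$, this leads to the problem

$$\min\|x\|_0\quad\text{s.t. }Ax=y,\ x\ge0,\tag{$P_0$}$$

where $\|x\|_0$ counts nonzero entries. In practice one solves the linear program

$$\min\|x\|_1\quad\text{s.t. }Ax=y,\ x\ge0.\tag{$P_1$}$$

We call $A$ *$k$-exact* if every $x^*\ge0$ with $\|x^*\|_0\le k$ is the unique solution of $(P_1)$ for $y=Ax^*$. Two such vectors then cannot have the same image, so $x^*$ is also the unique solution of $(P_0)$.

Donoho and Tanner [3] characterized this property by neighborliness, and Y. Zhang [4] studied it through the null space of $A$. Juditsky et al. [5] treated general sign restrictions, and Zhao [6] gave a range space characterization.

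For signed vectors, the standard criteria use the restricted isometry and orthogonality constants $\delta_k$ and $\theta_{k,l}$ of Candès and Tao [7]. Cai and Zhang proved the sharp conditions $\delta_k+\theta_{k,k}<1$ [8] and $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$ [9]. The matching examples for $t=2$ are due to Davies and Gribonval [10]. R. Zhang and Li [11] settled $t<4/3$, and R. Y. Zhang [12] recently extended these thresholds to the LASSO.

Qin et al. [2] introduced constants that test $A$ on nonnegative vectors only. The constants $\delta_k^+$ and $\theta_{k,l}^+$ are the least numbers such that

$$\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta_k^+\|z\|_2^2,\qquad|\langle Az,Az'\rangle|\le\theta_{k,l}^+\|z\|_2\|z'\|_2$$

for all $z,z'\ge0$ with disjoint supports, $\|z\|_0\le k$, and $\|z'\|_0\le l$. Their main result [2, Theorem 11] gives recovery under

$$\delta_{2k}^++(\sqrt2+1)\theta_{k,2k}^+<1.\tag{1}$$

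Further conditions follow from the later signed theory. Splitting a vector into its positive and negative parts gives $\delta_{2k}\le\delta_{2k}^++\theta_{k,2k}^+$ and, by the parallelogram law, $\delta_{2k}\le3\delta_{2k}^+$. Hence [9] gives recovery under either of

$$\delta_{2k}^++\theta_{k,2k}^+<1/\sqrt2,\qquad\delta_{2k}^+<1/(3\sqrt2)\approx0.2357.\tag{2}$$

To our knowledge, sharp conditions on the nonnegative constants have not been determined.

This paper finds a function $\Theta$ such that $\delta_{2k}^+\le\delta<1$ and $\theta_{k,2k}^+<\Theta(\delta)$ imply $k$-exactness, while for large $k$ recovery can fail once both bounds are relaxed by any fixed amount (Theorem 11). For $k\le l\le4k$, we also find the best coefficient depending only on $l/k$ in the condition $\delta_k^++C\theta_{k,l}^+<1$ (Theorem 10). These results strictly improve (1) and (2). They show that the nonnegative analogue of $\delta_k+\theta_{k,k}<1$ is not sufficient. They also apply to a matrix for which signed $l_1$ recovery fails (Example 12).

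Section 2 decomposes the difference of two feasible points. Section 3 relates failure of $(P_1)$, in both directions, to a system of inequalities in six real unknowns. Section 4 derives the recovery conditions.

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\operatorname{supp}z$ for the support of $z$. All random vectors take finitely many values, and $\mathbb E$ denotes expectation. Throughout,

$$\sigma=1-\frac1{2k}.$$

## 2. Solution Property

We start with the usual null space reduction; compare [4].

**Lemma 1.** *If $A$ is not $k$-exact, there are $u,v\ge0$ with disjoint supports such that*

$$Au=Av,\qquad\|u\|_0\le k,\qquad\|u\|=1,\qquad\|v\|_1\le\sqrt k.$$

*Proof.* There are a $k$-sparse $x^*\ge0$ and a different $\bar x\ge0$ with $A\bar x=Ax^*$ and $\|\bar x\|_1\le\|x^*\|_1$. Let $u$ and $v$ be the positive and negative parts of $x^*-\bar x$. Then $u\le x^*$ and $\|v\|_1\le\|u\|_1\le\sqrt k\|u\|$. In particular $u\ne0$, and we may normalize. $\square$

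Cai and Zhang [9, Lemma 1.1] write a vector with small entries as an average of sparse vectors. We need an additional second moment inequality. It comes from determinantal sampling with prescribed inclusion probabilities, as in Loonis and Mary [13].

**Lemma 2.** *Let $L\ge0$ be an integer and $\alpha>0$. Let $q\ge0$ satisfy $\|q\|_\infty\le\alpha$ and $\|q\|_1\le L\alpha$. There is a random $L$-sparse vector $w\ge0$, supported in $\operatorname{supp}q$, such that $\mathbb Ew=q$, $\mathbb E\|w\|^2=\alpha\|q\|_1$, and*

$$\mathbb E\sum_{i\ne j}M_{ij}w_iw_j\le q^TMq\quad\text{for every positive semidefinite }M.\tag{3}$$

*Proof.* Append entries in $[0,1]$ to $q/\alpha$ so that the sum becomes $L$. By Horn's theorem [14], a vector with entries in $[0,1]$ and integer sum $L$ is the diagonal of a real orthogonal projection $K$ of rank $L$. For such a projection there is a random $L$-element set $S$ with $\Pr(T\subset S)=\det(K_{ij})_{i,j\in T}$ for all $T$ [15].

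On the original coordinates, put $w_i=\alpha$ if $i\in S$ and $w_i=0$ otherwise. All claims except (3) follow from $\Pr(i\in S)=q_i/\alpha$. Moreover, $q_i^2=\alpha^2K_{ii}^2$, and $q_iq_j-\mathbb Ew_iw_j=\alpha^2K_{ij}^2$ for $i\ne j$. The right side of (3) minus the left side is therefore $\alpha^2\sum_{i,j}M_{ij}K_{ij}^2$, which is nonnegative by the Schur product theorem. $\square$

As in [9], we separate the large entries of $v$ from the rest. In the next two lemmas, $v\ge0$ and $\|v\|_1\le\sqrt k$. We order the entries as $v_1\ge v_2\ge\cdots$, appending zeros if necessary.

**Lemma 3.** *Let $k\le l\le4k$. One can write $v=p+q$, with $p,q\ge0$ disjointly supported and $\|p\|_0\le k$, so that $q$ is the mean of a random $w\ge0$ supported in $\operatorname{supp}q$ with*

$$\|p\|_0+\|w\|_0\le l,\qquad\mathbb E\|w\|^2\le k/l.\tag{4}$$

*Proof.* Put $\alpha=\max\{\sqrt k/l,v_{k+1}\}$. Let $r$ count the indices $i\le k$ with $v_i\ge\alpha$, and let $p$ consist of the first $r$ entries. Then $\|q\|_\infty\le\alpha$ and $\|q\|_1\le\sqrt k-r\alpha\le(l-r)\alpha$. Apply Lemma 2 with $L=l-r$.

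If $\alpha=\sqrt k/l$, then $\alpha\|q\|_1\le k/l$. Otherwise $r=k$, and $\alpha\|q\|_1\le\alpha(\sqrt k-k\alpha)\le1/4\le k/l$. $\square$

For small $\delta_{2k}^+$ we shall have to subsample $w$. The next splitting leaves enough room to pay for this at every finite $k$. Define

$$\alpha_d=\sqrt{\frac{\sigma}{4d+2}},\qquad d=0,1,2,\dots$$

**Lemma 4.** *At least one of the following holds.*

*(a) For every vector $\varphi$ there is a $k$-sparse $z\ge0$, supported in $\operatorname{supp}v$, with $\|z\|^2\le1.26$ and $\langle\varphi,v\rangle\le\langle\varphi,z\rangle$.*

*(b) For some $d\in\{1,\dots,k\}$, one has $v_{k-d+1}\le\alpha_d$ and $\sum_{i>k-d}v_i\le2d\alpha_d$.*

*Proof.* To obtain (a), it suffices to find $\bar v\in\mathbb R^k$ with sum $\sqrt k$ such that

$$\|\bar v\|^2\le1.26,\qquad\sum_{i\le j}v_i\le\sum_{i\le j}\bar v_i\quad(1\le j\le k).\tag{5}$$

Indeed, let $\varphi_1^*\ge\varphi_2^*\ge\cdots$ list the numbers $(\varphi_i)_+$, $i\in\operatorname{supp}v$, followed by zeros. Rearrangement and summation by parts give

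$$\langle\varphi,v\rangle\le\sum_i\varphi_i^*v_i\le\sum_{i\le k}\varphi_i^*\bar v_i\le\Big(1.26\sum_{i\le k}(\varphi_i^*)^2\Big)^{1/2}.$$

The last quantity equals $\langle\varphi,z\rangle$ for a vector $z$ as in (a).

If $v_1\le1/\sqrt k$, the constant vector satisfies (5). Suppose therefore that $v_1>1/\sqrt k$, so that $k\ge2$, and that (b) fails. Let $d$ be the largest element of $\{1,\dots,k\}$ with $v_{k-d+1}\le\alpha_d$, or $d=0$ if there is none. Since $\alpha_k<1/\sqrt k$, we have $r:=k-d\ge1$. Maximality of $d$ and the failure of (b) give

$$v_r>\alpha_{d+1},\qquad\sum_{i>r}v_i\ge2d\alpha_d.$$

Put $V=\sqrt k-(r-1)\alpha_{d+1}-2d\alpha_d$. For $1\le j\le k$, it follows that

$$\sum_{i\le j}v_i\le V+(\min\{j,r\}-1)\alpha_{d+1}+(j-r)_+\alpha_d.$$

The right side is convex in $j$, equals $V$ at $j=1$, and is at most $\sqrt k$ at $j=k$. Thus the partial sum inequalities in (5) hold for

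$$\bar v=\Big(V,\frac{\sqrt k-V}{k-1},\dots,\frac{\sqrt k-V}{k-1}\Big),\qquad\|\bar v\|^2=1+\frac{(V\sqrt k-1)^2}{k-1}.$$

Note that $V\sqrt k\ge v_1\sqrt k>1$.

If $d=0$, then $V\sqrt k-1=(k-1)\big(1-\sqrt{(2k-1)/12}\big)$, which forces $k\le6$. For $k=2,\dots,6$, the values of $\|\bar v\|^2-1$ are at most $0.25$, $0.252$, $0.168$, $0.072$, and $0.01$, respectively.

If $d\ge1$, squaring shows that $2d\alpha_d\ge(2d+\frac12)\alpha_{d+1}$. Hence $V\le\sqrt k-(k+d-\frac12)\alpha_{d+1}$. With $\tau=\sqrt{k/(4d+6)}$, this reads

$$V\sqrt k\le k(1-\sqrt\sigma)+\sqrt\sigma\Big[2\tau-(4d+6)\tau\big(\tau-\tfrac12\big)^2\Big].$$

The first term equals $1/(2+2\sqrt\sigma)<0.3$. The bracket is at most $1$ if $\tau\le1/2$, and at most $2\tau-5(\tau-\frac12)^2\le1.2$ otherwise. So $V\sqrt k\le3/2$ and $\|\bar v\|^2\le5/4$. $\square$

The factor $\sigma$ absorbs the rounding of a sample size, as follows.

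**Lemma 5.** *For $a,c\ge0$,*

$$\min_{j\in\{1,\dots,k\}}\Big\{\frac{ka^2}{j}+\frac{\sigma kc^2}{2k-j}\Big\}\le\inf_{0<f\le1}\Big\{\frac{a^2}f+\frac{c^2}{2-f}\Big\}=\begin{cases}a^2+c^2,&a\ge c,\\(a+c)^2/2,&a<c.\end{cases}$$

*Proof.* The infimum is found by differentiation. If $a\ge c$, take $j=k$. Otherwise normalize $a+c=2$, and put $j=\lfloor ka\rfloor+1$ and $g=j/k$. Then

$$\frac{a^2}g+\frac{\sigma c^2}{2-g}=2+\frac1{2-g}\Big[\frac{2(g-a)^2}g-\frac{c^2}{2k}\Big].$$

Since $(g-a)/(2-a)$ decreases in $a$ and $a\ge(j-1)/k$, we have $0<(g-a)/c\le1/(2k+1-j)$. The bracket is thus nonpositive if $j(2k+1-j)^2\ge4k^2$. This holds at $j=1$ and $j=k$, and between them by log-concavity. $\square$

## 3. Linear Program Relaxation

For nonnegative unknowns $\xi,\eta,\gamma,\beta,\zeta,\omega$, put

$$s=\frac{\xi+\gamma}{1+\beta},\qquad Q(a,b,c)=2\xi ab+2\eta ac+\beta b^2-2\gamma bc+\zeta c^2.$$

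Given $\lambda>0$ and $\rho\ge0$, let $\Sigma(\lambda,\rho)$ be the system

$$s\xi+\eta\ge1,\qquad\zeta\le\eta+s\gamma,\tag{S1}$$

$$\gamma^2\le\beta(\zeta+\omega/2),\tag{S2}$$

$$\xi^2+2\eta^2\le\rho^2,\qquad2\gamma^2\le\rho^2,\tag{S3}$$

$$Q(a,b,c)\le\frac{\lambda a^2}f+\lambda b^2+\frac{(\lambda-\omega)c^2}{2-f}\quad\text{for all }a,b,c\ge0,\ 0<f\le1.\tag{S4}$$

The arguments $a,b,c$ will be the weights of $u$, of the large entries of $v$, and of its small entries. The system involves neither $k$ nor $n$, and a solution remains one when $\lambda$ or $\rho$ increases.

Take $(a,b,c)=(1,1,0)$ with $f=1$ in (S4), and then $(0,0,1)$ with $f\to0$. Together with (S2), this shows that every solution satisfies

$$\xi\le\lambda,\qquad\zeta+\frac\omega2\le\frac\lambda2,\qquad\beta\ge\frac{2\gamma^2}\lambda,\qquad s^2-s\xi=s\gamma-\beta s^2\le\frac\lambda8.\tag{6}$$

We also use two maxima over nonnegative variables:

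$$\Phi(\lambda,\rho)=\max\Big\{\frac{\xi(\xi+\gamma)}{1+2\gamma^2/\lambda}+\eta:\ \xi^2+2\eta^2\le\rho^2,\ 2\gamma^2\le\rho^2\Big\},\tag{7}$$

$$\Psi_t(\rho)=\max\big\{\xi(\xi+\rho/\sqrt t)+\eta:\ \xi^2+t\eta^2\le\rho^2\big\},\qquad1\le t\le4.\tag{8}$$

Both are continuous and strictly increasing in $\rho$, vanish at $\rho=0$, and exceed $1$ at $\rho=1$. Define $C_t>1$ by $\Psi_t(1/C_t)=1$. Equivalently, $C_t$ is the positive solution of

$$C^2=\max_{0\le\phi\le\pi/2}\Big\{\cos^2\phi+\frac{\cos\phi+C\sin\phi}{\sqrt t}\Big\}.\tag{9}$$

We have $1.370<C_2<1.371$. For the lower bound, take $(\cos\phi,\sin\phi)=(0.936,0.352)$. For the upper bound, use $\cos\phi\le0.468+\cos^2\phi/1.872$ and maximize the resulting quadratic in $\sin\phi$. At $C=1.371$ its maximum is below $1.8793<C^2$.

By (6), if $\Sigma(\lambda,\rho)$ is solvable, then

$$\Psi_2(\rho)\ge\Phi(\lambda,\rho)\ge1,\qquad\text{and so}\qquad\rho\ge1/C_2>1/\sqrt2.\tag{10}$$

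For $\lambda\ge1$ there is a converse.

**Lemma 6.** *If $\lambda\ge1$ and $\Phi(\lambda,\rho)\ge1$, then $\Sigma(\lambda,\rho)$ has a solution with $\zeta=\eta$ and $\xi<1$.*

*Proof.* Decrease $\rho$ until $\Phi(\lambda,\rho)=1$; then $\rho<1$. Take a maximizer $(\xi,\eta,\gamma)$ in (7) and put $\beta=2\gamma^2/\lambda$. We have $s\xi+\eta=1$ and $\xi,\eta<1$, so $\xi>0$.

The derivative of $s=(\xi+\gamma)/(1+2\gamma^2/\lambda)$ in $\gamma$ is $(1-4s\gamma/\lambda)/(1+\beta)$. Decreasing a positive $\gamma$ cannot improve the objective, so $4s\gamma\le\lambda$. Hence $2s\beta\le\gamma$ and $\xi=s(1+\beta)-\gamma\le s(1-\beta)$. It follows that

$$\beta<1,\qquad\frac{\xi^2}{1-\beta}\le s\xi=1-\eta.$$

With $\xi^2+2\eta^2$ held fixed, the derivative of the objective in $\eta$ is $1-2\eta(2\xi+\gamma)/(\xi(1+\beta))$. It is nonnegative by optimality, so $\eta\le(1+\beta)/4<1/2$.

Set $\zeta=\eta$ and $\omega=\lambda-2\eta>0$. Then (S1)–(S3) hold. For (S4), note that

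$$2\xi ab-(\lambda-\beta)b^2\le(1-\eta)a^2,\qquad2\eta ac+\eta c^2-\frac{2\eta c^2}{2-f}\le\frac{\eta(2-f)}fa^2.$$

The right sides add up to $(1-2\eta+2\eta/f)a^2\le\lambda a^2/f$. $\square$

We need two solutions with $\lambda<1$.

**Example 7.** Each row of the table solves $\Sigma(\lambda,\rho)$.

| $\lambda$ | $\rho$ | $\xi$ | $\eta$ | $\gamma$ | $\beta$ | $\zeta$ | $\omega$ |
|---|---|---|---|---|---|---|---|
| 0.89 | 0.89 | 0.8 | 0.27 | 0.22 | 0.11 | 0.44 | 0 |
| 0.818 | 0.933 | 0.682 | 0.45 | 0.27 | 0.1801 | 0.4048 | 0 |

Conditions (S1)–(S3) follow by substitution. In (S4) we may take $c=1$, by homogeneity and continuity. Optimizing over $b$ and $f$ reduces it to

$$2\eta a+\zeta+\frac{(\xi a-\gamma)_+^2}{\lambda-\beta}\le\begin{cases}\lambda(1+a)^2/2,&0\le a\le1,\\\lambda(1+a^2),&a\ge1.\end{cases}$$

On $[0,\gamma/\xi]$, the right side minus the left side is $0.445a^2+0.35a+0.005$ for the first row and $0.409a^2-0.082a+0.0042$ for the second. On $[1,\infty)$, it is at least $0.069a^2-0.089a+0.387$ and $0.0888a^2-0.3227a+0.2989$, respectively. The first polynomial has positive coefficients, and the other three have negative discriminants. On $[\gamma/\xi,1]$, the difference is concave because $\xi^2/(\lambda-\beta)>\lambda/2$, so it is positive there as well.

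We now show that failure of the relaxation produces a solution of the system.

**Proposition 8.** *Suppose that $A$ is not $k$-exact.*

*(i) If $k\le l\le4k$, $\delta_k^+\le\delta<1$, and $\theta_{k,l}^+\le(1-\delta)\rho$, then $\Psi_{l/k}(\rho)\ge1$.*

*(ii) If $0<\delta<1$, $\delta_{2k}^+\le\delta$, and $\theta_{k,2k}^+\le(1-\delta)\rho$, then $\Sigma(\lambda,\rho)$ is solvable for $\lambda=2\delta/(1-\delta)$.*

*Proof.* In both parts put $\lambda=2\delta/(1-\delta)$ and $N=A^TA/(1-\delta)-I$. In (ii), let $l=2k$. We have

$$0\le z^TNz\le\lambda\|z\|^2\tag{11}$$

for nonnegative $z$ that are $k$-sparse in case (i) and $2k$-sparse in case (ii). Also, $|z^TNz'|\le\rho\|z\|\|z'\|$ for disjointly supported $z,z'\ge0$ that are $k$-sparse and $l$-sparse, respectively.

Take $u,v$ from Lemma 1, and any $p,q,w$ with the properties listed in Lemma 3. Put $s=\|p\|$ and $\hat p=p/s$, with $\hat p=0$ if $p=0$. Define real numbers

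$$\xi=u^TN\hat p,\qquad\eta=u^TNq,\qquad\gamma=-\hat p^TNq,\qquad\beta=\hat p^TN\hat p\ge0.$$

Multiplying $(I+N)(u-p-q)=0$ by $u^T$, $\hat p^T$, and $q^T$ gives

$$s\xi+\eta=u^TNv\ge1,\qquad s(1+\beta)=\xi+\gamma,\qquad q^T(I+N)q=\eta+s\gamma.\tag{12}$$

Let $t=l/k$. For $b,c\ge0$, (4) and Jensen's inequality give

$$b\xi+c\eta=\mathbb E\,u^TN(b\hat p+cw)\le\rho\sqrt{b^2+c^2/t}.$$

Similarly, $|\gamma|\le\rho\,\mathbb E\|w\|$. Choosing $b=\xi_+$ and $c=t\eta_+$, we obtain

$$\xi_+^2+t\eta_+^2\le\rho^2,\qquad t\gamma^2\le\rho^2.\tag{13}$$

By (12), $1\le\xi_+(\xi_++\rho/\sqrt t)+\eta_+\le\Psi_t(\rho)$. This proves (i).

For (ii), apply (11) to $b\hat p+cw$ and to $w$, and take expectations. This yields

$$\gamma_+^2\le\beta\,\mathbb Ew^TNw,\qquad0\le\mathbb Ew^TNw\le\lambda/2.\tag{14}$$

Thus $\beta\ge2\gamma_+^2/\lambda$, and (12) and (13) imply $\Phi(\lambda,\rho)\ge1$. Lemma 6 now settles the case $\lambda\ge1$, and Example 7 settles the case $\min\{\lambda,\rho\}\ge0.89$.

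Assume from now on that $\lambda<1$ and $\mu:=\min\{\lambda,\rho\}<0.89$. The rest of the proof has three steps.

*Step 1: choice of the splitting.* If $z\ge0$ is $k$-sparse and supported off $\operatorname{supp}u$, then

$$u^TNz\le\mu\|z\|.\tag{15}$$

The bound with $\rho$ is immediate. For the bound with $\lambda$, let $\|z\|=1$ and use $2u^TNz\le(u+z)^TN(u+z)\le2\lambda$.

Since $u^TNv\ge1$ and $0.89\sqrt{1.26}<1$, alternative (a) of Lemma 4 fails for $\varphi=Nu$. Take $d$ from alternative (b). Let $p$ now consist of the $k-d$ largest entries of $v$, put $q=v-p$, and take $w$ from Lemma 2 with $L=2d$ and $\alpha=\alpha_d$. Then

$$2\,\mathbb E\|w\|^2\le\frac{2d\sigma}{2d+1}<1.\tag{16}$$

This splitting satisfies (4), so (12)–(14) hold for it. Define

$$\zeta=\mathbb E\sum_{i\ne j}N_{ij}w_iw_j,\qquad\omega=2\,\mathbb E\sum_iN_{ii}w_i^2\ge0,\qquad D=\lambda\,\mathbb E\|w\|^2-\frac\omega2.$$

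Inequality (3) with $M=I+N$, together with (12), gives (S1). Applying (11) to coordinate vectors and to $w$ gives $D\ge0$ and $\zeta\le D$. By (16) and $\omega\ge0$,

$$(2d+1)D\le\sigma d(\lambda-\omega).\tag{17}$$

In particular, $\omega\le\lambda$.

*Step 2: proof of (S4).* Fix $j\in\{1,\dots,k\}$ and put $i=\min\{2d,d+k-j\}$. Since $d\le k$, we have $d/i\le k/(2k-j)$.

Place the nonzero entries of $u$ in $k$ slots, some possibly empty. Keep $j$ slots chosen uniformly at random, and multiply by $k/j$ to obtain $\tilde u$. Independently, draw $w$, keep $i$ of its $2d$ slots uniformly at random, and multiply by $2d/i$ to obtain $\tilde w$. Then $\mathbb E\tilde u=u$, $\mathbb E\|\tilde u\|^2=k/j$, and $\mathbb E\tilde w=q$. Furthermore,

$$\begin{aligned}\mathbb E\big[\lambda\|\tilde w\|^2-\tilde w^TN\tilde w\big]&=\frac{2d}iD-\frac{2d(i-1)}{i(2d-1)}\zeta\\&=\frac{2d}iD+\frac{2d-i}{i(2d-1)}\zeta-\zeta\ \le\ \frac{2d+1}iD-\zeta.\end{aligned}$$

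For $a,b,c\ge0$, the vector $a\tilde u+b\hat p+c\tilde w$ is nonnegative and has at most $j+(k-d)+i\le2k$ nonzero entries. Apply the upper bound in (11) to it, take expectations, and use $\tilde u^TN\tilde u\ge0$ and (17). The result is

$$Q(a,b,c)\le\frac{k\lambda a^2}j+\lambda b^2+\frac{\sigma k(\lambda-\omega)c^2}{2k-j}.$$

This holds for every $j$. Lemma 5, applied to $\sqrt\lambda\,a$ and $\sqrt{\lambda-\omega}\,c$, gives (S4).

*Step 3: signs.* By (14), $\zeta+\omega\ge\zeta+\omega/2\ge0$. So (S4) at $(1,0,1)$ with $f=1$ gives $\eta\le\lambda<1$, and (12) forces $\xi>0$. By (15), $\xi<0.89$. Moreover, $s^2-s\xi=s\gamma-\beta s^2\le\lambda/8$, so $s<1.1$. Hence $s\xi<1$ and $\eta>0$.

If $\gamma<0$, replace both $\gamma$ and $\beta$ by $0$. This does not decrease $s$ or $s\gamma$, and does not increase $Q$ on the nonnegative orthant.

If $\zeta<0$, replace $(\zeta,\omega)$ by $(0,\omega+2\zeta)$. This preserves $\zeta+\omega/2\ge0$ and does not increase $\zeta+\omega/(2-f)$.

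Both replacements preserve (S1) and (S4). All six numbers are now nonnegative, and (S2) and (S3) follow from (14) and (13). $\square$

In the other direction, we build matrices from solutions. As in the signed examples of [9, 10], the null space is a line. Here its negative part consists of one spike and many small entries.

**Proposition 9.** *Let $1\le t\le4$, $\kappa=\sqrt t-1$, $\rho\ge0$, $0<\delta<1$, and $\lambda=2\delta/(1-\delta)$. Suppose that nonnegative $\xi,\eta,\gamma,\beta,\zeta,\omega$ satisfy $\xi<1$, (S1), (S2), (S4), and*

$$\max\big\{\xi^2+t\eta^2,\ t\gamma^2,\ t\zeta^2,\ (\xi-\kappa\gamma)_+^2+(\eta+\kappa\zeta)^2\big\}\le\rho^2.\tag{18}$$

*Then for all large $k$ there is a matrix of full row rank that is not $k$-exact and satisfies*

$$\delta_{2k}^+\le\delta+o(1),\qquad\theta_{k,\lfloor tk\rfloor}^+\le(1-\delta)\rho+o(1)\qquad(k\to\infty).$$

*Proof.* *Step 1: construction.* Put $s_\tau=(\xi+\tau\gamma)/(1+\beta)$. The quantity $s_\tau\xi+\tau\eta$ is below $1$ at $\tau=0$ and at least $1$ at $\tau=1$. Choose $\tau\in(0,1]$ where it equals $1$, and set

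$$\bar\zeta=\frac{\eta+s_\tau\gamma}\tau\ge\eta+s\gamma\ge\zeta,\qquad\Gamma=\begin{pmatrix}1&\xi&\eta\\\xi&1+\beta&-\gamma\\\eta&-\gamma&\bar\zeta\end{pmatrix}.$$

The matrix $\Gamma$ annihilates $(1,-s_\tau,-\tau)^T$, and its leading $2\times2$ block is positive definite. Hence $\Gamma$ is positive semidefinite.

Choose positive integers $n_k$ with $k/n_k\to(\bar\zeta-\zeta)/(1+\omega)$, and put $R=\sqrt k-s-1$, which is positive for large $k$. For $z=(z^{(1)},b,z^{(3)})\in\mathbb R^k\times\mathbb R\times\mathbb R^{n_k}$, define

$$a=\frac1{\sqrt k}\sum_iz_i^{(1)},\qquad c=\frac1{\sqrt k}\sum_iz_i^{(3)},\qquad\tilde c=\frac{\sqrt k}R\,c.$$

Define a symmetric matrix $M$ by

$$z^TMz=(a,b,\tilde c)\,\Gamma\,(a,b,\tilde c)^T+\big(\|z^{(1)}\|^2-a^2\big)+(1+\omega)\Big(\|z^{(3)}\|^2-\frac{kc^2}{n_k}\Big).$$

All three terms are nonnegative. So there is a matrix $A$ of full row rank with $A^TA=(1-\delta)M$.

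Let $u$ equal $1/\sqrt k$ on the first block and vanish elsewhere. Let $v$ vanish on the first block, equal $s_\tau$ on the second, and equal $\tau R/n_k$ on the third. All three terms vanish at $u-v$, so $Au=Av$. Since $\|v\|_1\le s+R<\|u\|_1$, the matrix $A$ is not $k$-exact.

Put $N=M-I$. By the choice of $n_k$ and $R$,

$$z^TNz=Q_k(a,b,c)+\omega\|z^{(3)}\|^2,$$

where the coefficients of the quadratic form $Q_k$ tend to those of $Q$. On $4k$-sparse unit vectors, $|a|,|b|,|c|\le2$. We may therefore replace $Q_k$ by $Q$ below, with a uniform error $o(1)$.

*Step 2: the isometry constant.* Let $z\ge0$ be $2k$-sparse, with $fk$ nonzero entries in the first block. Then $\|z^{(3)}\|^2\ge c^2/(2-f)\ge c^2/2$, and (S2) gives $Q+\omega\|z^{(3)}\|^2\ge0$.

If $f>0$, then also $\|z^{(1)}\|^2\ge a^2/f$. Condition (S4), which implies $\omega\le\lambda$, gives $Q+\omega\|z^{(3)}\|^2\le\lambda\|z\|^2$. If $f=0$, then $a=0$, and the same bound follows by letting $f\to0$ in (S4). Thus $\delta_{2k}^+\le\delta+o(1)$.

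*Step 3: the orthogonality constant.* Let $z,z'\ge0$ be disjointly supported unit vectors with at most $k$ and $tk$ nonzero entries, respectively. Then

$$bb'=0,\qquad(a+c)^2\le1-b^2,\qquad(a'+c')^2\le t(1-b'^2),\qquad a'\le1.$$

We must show that $|B|\le\rho$, where

$$B=\xi(ab'+a'b)+\eta(ac'+a'c)-\gamma(bc'+b'c)+\zeta cc'.$$

Since $bb'=0$, we have $B\ge-\gamma\sqrt t\ge-\rho$. If $b=0$, then (18) gives

$$B\le a(\xi b'+\eta c')+c(\eta a'+\zeta c')\le(a+c)\rho\le\rho.$$

If $b'=0$, then $B=b(\xi a'-\gamma c')+a\eta c'+c(\eta a'+\zeta c')$. By the Cauchy–Schwarz inequality,

$$B_+^2\le(\xi a'-\gamma c')_+^2+\max\{\eta c',\ \eta a'+\zeta c'\}^2.$$

The right side is convex on the polygon $0\le a'\le1$, $c'\ge0$, $a'+c'\le\sqrt t$. Its vertices are $(0,0)$, $(1,0)$, $(0,\sqrt t)$, and $(1,\kappa)$. At each vertex the value is at most $\rho^2$, by (18) and $\kappa\le1$. $\square$

## 4. Nonnegative Restricted Property

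We first give the best condition of the same linear form as (1). It needs the isometry constant only at order $k$.

**Theorem 10.** *Let $k\le l\le4k$, and let $C_{l/k}$ be given by (9). If*

$$\delta_k^++C_{l/k}\,\theta_{k,l}^+<1,$$

*then $A$ is $k$-exact. In particular, this is so if*

$$\delta_k^++1.371\,\theta_{k,2k}^+<1.$$

*Conversely, let $1\le t\le4$ and $0<C<C_t$. For all large $k$, some matrix that is not $k$-exact satisfies $\delta_{2k}^++C\theta_{k,\lfloor tk\rfloor}^+<1$.*

*Proof.* Put $\delta=\delta_k^+$ and $\rho=\theta_{k,l}^+/(1-\delta)$. The hypothesis gives $\Psi_{l/k}(\rho)<1$, so $A$ is $k$-exact by Proposition 8(i).

For the converse, choose $\rho$ with $1/C_t<\rho<\min\{1,1/C\}$, and a maximizer $(\xi,\eta)$ in (8). Put $\gamma=\rho/\sqrt t$ and $\zeta=0$. Then $\xi<1$ and (18) holds. Since $\Psi_t(\rho)>1$, (S1) holds for a small $\beta>0$. Taking $\omega=2\gamma^2/\beta$ gives (S2).

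For $\lambda\ge\omega$, the right side of (S4) is at least $\frac12(\lambda-\omega)(a^2+b^2+c^2)$. So (S4) holds for a large $\lambda$. Apply Proposition 9 with $\delta=\lambda/(2+\lambda)$, and note that $\delta+C(1-\delta)\rho<1$. $\square$

Since $C_t>1$, neither $\delta_k^++\theta_{k,k}^+<1$ nor $\delta_{2k}^++\theta_{k,2k}^+<1$ guarantees recovery for all $k$. The sharp nonnegative counterpart of the condition in [8] is $\delta_k^++C_1\theta_{k,k}^+<1$, with $C_1\approx1.546$.

We now come to the main result. For $0<\delta<1$, define

$$\Theta(\delta)=(1-\delta)\inf\Big\{\rho\ge0:\ \Sigma\Big(\frac{2\delta}{1-\delta},\rho\Big)\text{ is solvable}\Big\},$$

with $\inf\emptyset=\infty$. This function is nonincreasing, and $\Theta(\delta)\ge(1-\delta)/C_2$ by (10).

**Theorem 11.** *Let $0<\delta<1$ and $\lambda=2\delta/(1-\delta)$.*

*(i) Let $k\ge1$, and suppose that*

$$\delta_{2k}^+\le\delta,\qquad\theta_{k,2k}^+<\Theta(\delta).$$

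*Then every nonnegative $k$-sparse $x^*$ is the unique solution of both $(P_0)$ and $(P_1)$ for $y=Ax^*$.*

*(ii) Suppose that $\Theta(\delta)<\infty$ and $\varepsilon>0$. For all large $k$, there is a matrix of full row rank that is not $k$-exact and satisfies*

$$\delta_{2k}^+\le\delta+\varepsilon,\qquad\theta_{k,2k}^+\le\Theta(\delta)+\varepsilon.$$

*(iii) If $\delta\ge1/3$, then $\Theta(\delta)=(1-\delta)\rho$, where $\rho$ is the unique root of $\Phi(\lambda,\rho)=1$.*

*(iv) $\Theta(\delta)$ is infinite for $\delta\le0.2897$ and finite for $\delta\ge0.2903$. Thus the best threshold on $\delta_{2k}^+$ alone that is valid for all $k$ lies in $[0.2897,0.2903]$.*

*Proof.* Part (i) is the contrapositive of Proposition 8(ii). Part (iii) follows from (10) and Lemma 6, since $\delta\ge1/3$ means $\lambda\ge1$.

For (ii), choose $\rho$ such that $\Sigma(\lambda,\rho)$ is solvable and $(1-\delta)\rho<\Theta(\delta)+\varepsilon$. By Proposition 9, it suffices to find a solution with $\xi<1$ that satisfies (18) for $t=2$ and $\kappa=\sqrt2-1$. If $\lambda\ge1$, then (10) and Lemma 6 supply a solution with $\xi<1$ and $\zeta=\eta$, for which (18) follows from (S3).

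If $\lambda<1$, take any solution. By (6) and (10), $\xi<1$, $\zeta<1/2$, and $2\zeta^2<\rho^2$. Only the last entry in (18) remains. If $\zeta\le\eta$, it is at most $\xi^2+2\eta^2$. Otherwise put $\Delta=\zeta-\eta>0$ and $P=s\xi$. From (S1) and (6),

$$P\ge\tfrac12+\Delta,\qquad\gamma\ge\Delta/s,\qquad s^2\le P+\tfrac18,\qquad2\sqrt2\,\eta+\kappa\Delta\le2\sqrt2\,\zeta\le\sqrt2.$$

Hence the last entry in (18) is at most

$$\Big(\xi-\frac{\kappa\Delta}s\Big)^2+(\sqrt2\,\eta+\kappa\Delta)^2=\xi^2+2\eta^2-\frac{\kappa\Delta}{s^2}\Big[2P-\kappa\Delta-s^2(2\sqrt2\,\eta+\kappa\Delta)\Big].$$

The bracket is at least $(2-\sqrt2)(\frac12+\Delta)-\kappa\Delta-\sqrt2/8>0$. This proves (18), and with it (ii).

For (iv), $\delta\ge0.2903$ gives $\lambda\ge0.818$, so $\Theta(\delta)$ is finite by Example 7. If $\delta\le0.2897$, then $\lambda\le0.816$. It therefore suffices to exclude a solution for $\lambda=0.816$ and arbitrary $\rho$.

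Suppose one exists. Put $c=1-\lambda/2=0.592$ and $Z=\zeta+\omega/2\le\lambda/2$. Condition (S4) at $(1,s,c)$ with $f=1$ gives

$$2s\xi+2c\eta+\beta s^2-2cs\gamma+Zc^2\le\lambda(1+s^2+c^2).$$

By (S1), $2s\xi+2c\eta\ge2c+\lambda s\xi=2c+\lambda(s^2+\beta s^2-s\gamma)$. Therefore

$$2c+(1+\lambda)\beta s^2-2s\gamma+Zc^2\le\lambda(1+c^2).$$

By (S2), $2s\gamma\le(1+\lambda)\beta s^2+Z/(1+\lambda)$. Since $1/(1+\lambda)>c^2$, we conclude that

$$1.184=2c\le\lambda(1+c^2)+\frac\lambda2\Big(\frac1{1+\lambda}-c^2\Big)<1.1837,$$

a contradiction. $\square$

The table compares the admissible bounds on $\theta_{k,2k}^+$, rounded to three decimals. The finite entries of the last row are numerical evaluations of part (iii).

| $\delta_{2k}^+$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|
| Condition (1), from [2] | 0.311 | 0.276 | 0.207 | 0.104 |
| Conditions (2), from [9] | 0.457 | 0.374 | 0.207 | no guarantee |
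| Theorem 11 | $\infty$ | 0.584 | 0.414 | 0.190 |

Finally, Theorem 10 is not implied by any condition that guarantees signed $l_1$ recovery.

**Example 12.** Let $\mathbf 1\in\mathbb R^7$ be the vector of ones, and put

$$M=\begin{pmatrix}7&3&2\cdot\mathbf 1^T\\3&7&-2\cdot\mathbf 1^T\\2\cdot\mathbf 1&-2\cdot\mathbf 1&14I_7\end{pmatrix}.$$

The Schur complement of $14I_7$ has all four entries equal to $5$. So $M$ is positive semidefinite of rank $8$, and there is $A\in\mathbb R^{8\times9}$ with $A^TA=\frac2{21}M$.

Inspection of the $2\times2$ principal submatrices gives $\delta_2^+=\sqrt{65}/21$. All positive off-diagonal entries of $M$ lie in its first row and column, and all negative ones in its second. Hence $-4\le z^TMz'\le\sqrt{21}$ for disjointly supported nonnegative $4$-sparse unit vectors, and $\theta_{2,4}^+\le2/\sqrt{21}$. Thus $\delta_2^++1.371\,\theta_{2,4}^+<0.983$, and $A$ is $2$-exact.

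However, $(1,-1,0,\dots,0)^T$ and $(0,0,\frac27,\dots,\frac27)^T$ have the same image and the same $l_1$ norm. So signed $l_1$ minimization does not uniquely recover all $2$-sparse vectors. In particular, none of the conditions in [8, 9, 11] holds with $k=2$ for any multiple of $A$.

## 5. Conclusion

We have determined which upper bounds on $\delta_{2k}^+$ and $\theta_{k,2k}^+$ guarantee that $(P_1)$ recovers all nonnegative $k$-sparse vectors for every $k$, apart from the boundary of that region. We have also found the optimal coefficient in the linear condition.

The sufficient conditions hold for all $k$, $m$, and $n$. The matching examples use large $k$ and $m=n-1$, so better bounds for a fixed $k$, or for $m$ much smaller than $n$, are not excluded. Where $\Theta$ is finite and $\delta<1/3$, it is described exactly by the system $\Sigma$, but we have not reduced it to a formula like the one in Theorem 11(iii). The optimal linear coefficient for $l>4k$ is also left open.

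## References

[1] W. Dai, M. A. Sheikh, O. Milenkovic, and R. G. Baraniuk, "Compressive sensing DNA microarrays," *EURASIP Journal on Bioinformatics and Systems Biology*, Article ID 162824, 2009.

[2] L. Qin, N. Xiu, L. Kong, and Y. Li, "Linear program relaxation of sparse nonnegative recovery in compressive sensing microarrays," *Computational and Mathematical Methods in Medicine*, Article ID 646045, 2012.

[3] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proceedings of the National Academy of Sciences*, vol. 102, pp. 9446–9451, 2005.

[4] Y. Zhang, "A simple proof for the recoverability of $l_1$-minimization (II): the nonnegative case," Tech. Rep. TR05-10, Rice University, 2005.

[5] A. Juditsky, F. Kılınç Karzan, and A. Nemirovski, "Verifiable conditions of $\ell_1$-recovery for sparse signals with sign restrictions," *Mathematical Programming*, vol. 127, pp. 89–122, 2011.

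[6] Y.-B. Zhao, "Equivalence and strong equivalence between sparsest and least $\ell_1$-norm nonnegative solutions of linear systems and their application," arXiv:1312.4163, 2013.

[7] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, pp. 4203–4215, 2005.

[8] T. T. Cai and A. Zhang, "Compressed sensing and affine rank minimization under restricted isometry," *IEEE Transactions on Signal Processing*, vol. 61, pp. 3279–3290, 2013.

[9] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Transactions on Information Theory*, vol. 60, pp. 122–132, 2014.

[10] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Transactions on Information Theory*, vol. 55, pp. 2203–2214, 2009.

[11] R. Zhang and S. Li, "A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$," *IEEE Transactions on Information Theory*, vol. 64, pp. 1699–1705, 2018.

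[12] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018, 2026.

[13] V. Loonis and X. Mary, "Determinantal sampling designs," arXiv:1510.06618, 2015.

[14] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *American Journal of Mathematics*, vol. 76, pp. 620–630, 1954.

[15] R. Lyons, "Determinantal probability measures," *Publications Mathématiques de l'IHÉS*, vol. 98, pp. 167–212, 2003.
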